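# On population monotonic cost allocation in Weber and minimax location games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the fixed cost $K$ of a continuous single facility location game must be, relative to the optimal transportation cost $L(N)$ of its $n$ users, for costs to be shared so that nobody pays more when other users join. Distances are squared Euclidean. For Weber games in every dimension, and for minimax games on the line, $K\ge L(N)$ suffices, and the constant is optimal. For minimax games in dimension $m\ge2$, no constant multiple of $L(N)$ suffices. The worst-case ratio lies between the orders $n^{1/11}$ and $n^{1/3}$ in the plane, and between $n^{(m-3)/(m-1)}$ and $n^{(m-1)/(m+1)}$ for fixed $m\ge4$.

**Key words:** Cooperative Games, Population Monotonic Allocation Schemes, Location

## 1 Introduction

Towns that build a facility together must decide where to place it and how to pay for it. A core allocation settles the second question once the list of partners is closed. If partners arrive over time, more is needed, because a town whose bill would rise has a reason to reject the newcomer. The *population monotonic allocation schemes* of Sprumont (1990) exclude this possibility. They also yield budget balanced, group strategyproof mechanisms (see Moulin and Shenker (2001)).

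Puerto, García-Jurado and Fernández (2001) introduced continuous single facility location games, in which a coalition $S$ pays a fixed cost $K$ plus its optimal transportation cost $L(S)$. They showed that $K\ge L(N)$ implies subadditivity. They gave conditions for a non empty core, the simplest being $K\ge(n-1)L(N)$, and examined an egalitarian rule for the Weber and minimax classes. Later work on the core deals with regional fixed costs (Mallozzi (2011)) and with radius games (Puerto, Tamir and Perea (2011)). Population monotonicity has been studied in the discrete metric model with several facilities. There one can recover a third of the cost (Pál and Tardos (2003)), and in general no more (Immorlica, Mahdian and Mirrokni (2008)). We know of no earlier study of it for the continuous games.

In this paper we ask whether a fixed cost proportional to $L(N)$, with a factor independent of the number of users, guarantees a population monotonic scheme that recovers the whole cost. We treat the two classes of Puerto et al (2001), both based on the squared Euclidean distance. For Weber games, their subadditivity condition $K\ge L(N)$ already suffices, in every dimension (section 3). For minimax games the same condition always gives a non empty core, but the answer to our question is positive only on the line (section 4). Section 2 contains the definitions and some preliminary facts.

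## 2 Population monotonic schemes in location games

Let $N=\{1,\dots,n\}$, $n\ge2$, be a set of users placed at different points $a_1,\dots,a_n\in\mathbb R^m$. When convenient we identify users with their locations. We write $\|\cdot\|$ for the Euclidean norm and $b(S)=\sum_{i\in S}b_i$ for $b\in\mathbb R^n$. Coalitions are non empty. Given $K\ge0$, the cost of a coalition is $c(S)=K+L(S)$, where

$$L(S)=\min_{z\in\mathbb R^m}\sum_{i\in S}\|z-a_i\|^2\qquad\text{or}\qquad L(S)=\min_{z\in\mathbb R^m}\max_{i\in S}\|z-a_i\|^2$$

in a *Weber game* or a *minimax game*, respectively. The core consists of the vectors $x$ with $x(N)=c(N)$ and $x(S)\le c(S)$ for all $S$.

A *population monotonic allocation scheme* (PMAS) assigns a vector $x^S\in\mathbb R^S$ to every coalition $S$ so that

$$\sum_{i\in S}x_i^S=c(S),\qquad x_i^T\le x_i^S\quad\text{whenever } i\in S\subset T .$$

Clearly, $x^T$ is then in the core of the subgame on $T$.

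Concave cost games have a PMAS (Sprumont (1990)), but a large fixed cost does not make a location game concave. For instance, in both classes a user at $1$ adds more to the cost of $\{-1,0\}$ than to that of $\{0\}$, whatever $K$ is. Nevertheless, a large fixed cost does produce a PMAS.

**Proposition 2.1.** *In either class, for every set of locations there is a number $K^*(N)$ such that the game has a PMAS if and only if $K\ge K^*(N)$. Moreover,*

$$L(N)-L(N\setminus\{1\})\le K^*(N)\le(n-1)L(N).$$

*Proof.* The values of $K$ admitting a PMAS form a projection of a polyhedron, and hence a closed set. Any increase of $K$ can be divided equally within each coalition. If $K\ge(n-1)L(N)$, then $x_i^S=c(S)/|S|$ is a PMAS, since for $j\notin S$

$$|S|\,c(S\cup\{j\})\le |S|K+K\le(|S|+1)c(S).$$

The lower bound follows from the necessary condition $c(N)\le c(\{1\})+c(N\setminus\{1\})$. □

Let $\kappa_W(n,m)$ and $\kappa_M(n,m)$ be the suprema of $K^*(N)/L(N)$ over all sets of $n$ users in $\mathbb R^m$, for Weber and minimax games respectively. This ratio is invariant under translations and changes of scale. Letting $a_2,\dots,a_n$ approach a common point different from $a_1$, we obtain from Proposition 2.1 that

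$$1\le\kappa_W(n,m),\ \kappa_M(n,m)\le n-1. \tag{1}$$

The next example shows that the egalitarian rule of Puerto et al (2001) does not improve the upper bound.

**Example 2.1.** *In a Weber game, let each member of $S$ pay $K/|S|$ plus his own transportation cost. Place users at $-1$ and $1$, and $n-2\ge1$ further users arbitrarily close to $0$. In the limit $L(N)=2$. When the user at $-1$ joins all the others, the payment of the user at $1$ changes from $\frac K{n-1}+\left(\frac{n-2}{n-1}\right)^2$ to $\frac Kn+1$. It rises unless $K\ge n(2n-3)/(n-1)$, which is more than $(n-1)L(N)$.*

## 3 Weber location games

In this section we prove that $\kappa_W=1$. Write $d_{ij}=\|a_i-a_j\|^2$. The optimal location for $S$ is its centroid $z_S$, and expanding the squares gives

$$\sum_{i,j\in S,\ i<j}d_{ij}=|S|\,L(S). \tag{2}$$

Our scheme starts from fees that do not depend on the coalition. The following lemma provides them.

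**Lemma 3.1.** *There is a vector $b\in\mathbb R^n$ such that*

a) *$b_i+b_j\ge d_{ij}$ for all $i,j\in N$ (in particular, $b\ge0$);*

b) *$b(S)\le L(N)+L(S)$ for every coalition $S$.*

*Proof.* Translate the points so that $z_N=0$. Then $L(N)=\sum_i\|a_i\|^2$. Let $P$ be the polyhedron defined by a), and consider the linear program

$$\tau^*=\min\{\tau:\ b\in P,\ \ b(S)-L(S)\le\tau\ \text{ for every coalition } S\}.$$

It is feasible and bounded below by $0$. We must show that $\tau^*\le L(N)$. Dualizing the coalition constraints gives non negative multipliers that add up to one. In other words, there is a random coalition $\mathbf S$ such that

$$\tau^*=\min_{b\in P}\ \mathbb E\,[\,b(\mathbf S)-L(\mathbf S)\,]. \tag{3}$$

Let $I_i$ be the indicator of $i\in\mathbf S$, and put $\omega_i=\mathbb E I_i$ and $X_i=a_i-I_iz_{\mathbf S}$. If $\omega_i>0$, define

$$y_i=\frac{\mathbb E\|X_i\|^2}{\omega_i},\qquad b_i=\|a_i\|^2+y_i .$$

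If $\omega_i=0$, define $b_i=\max_jd_{ij}$.

We check that $b\in P$. Since $b\ge0$, only pairs with $\omega_i,\omega_j>0$ need attention. The terms containing $z_{\mathbf S}$ cancel in $I_jX_i-I_iX_j$, so

$$\mathbb E[I_jX_i]-\mathbb E[I_iX_j]=\omega_ja_i-\omega_ia_j .$$

By the Cauchy–Schwarz inequality, $\|\mathbb E[I_jX_i]\|^2\le\omega_j\omega_iy_i$, and likewise with $i$ and $j$ exchanged. As $-4\langle u,v\rangle\le\|u-v\|^2$ for all vectors $u,v$, we get

$$-4\omega_i\omega_j\langle a_i,a_j\rangle\le\|\omega_ja_i-\omega_ia_j\|^2\le\omega_i\omega_j\left(\sqrt{y_i}+\sqrt{y_j}\right)^2\le2\omega_i\omega_j(y_i+y_j).$$

Thus $y_i+y_j\ge-2\langle a_i,a_j\rangle$, which is a).

Finally, $\sum_{i\in N}\|X_i\|^2=L(\mathbf S)+\sum_{i\notin\mathbf S}\|a_i\|^2$. Therefore

$$\mathbb E\,b(\mathbf S)\le\mathbb E\sum_{i\in\mathbf S}\|a_i\|^2+\mathbb E\sum_{i\in N}\|X_i\|^2=L(N)+\mathbb E\,L(\mathbf S),$$

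and (3) gives $\tau^*\le L(N)$. □

We also use the supply–demand theorem of Gale (1957), in the following form. Suppose that finitely many sources have non negative supplies, and that each may ship to specified sinks of limited capacity. All the supplies can be shipped if and only if, for every set $S$ of sinks, the sources that may ship only to $S$ have total supply at most the capacity of $S$.

**Theorem 3.1.** *Every Weber game with $K\ge L(N)$ has a PMAS. Consequently, $\kappa_W(n,m)=1$ for all $n\ge2$ and $m\ge1$.*

*Proof.* Take $b$ from Lemma 3.1, and regard each user as a sink of capacity $K$. For each $i$, create a source with supply $b_i$ that may ship only to $i$. For each pair $i<j$, create a source with supply $b_i+b_j-d_{ij}$ that may ship to $i$ and $j$. These supplies are non negative by a).

By (2), the sources that may ship only to $S$ have total supply

$$b(S)+(|S|-1)b(S)-|S|L(S)=|S|\,(b(S)-L(S)). \tag{4}$$

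By b), this is at most $|S|K$. Hence there are numbers $w_{ij}\ge0$ with

$$w_{ii}=b_i,\qquad w_{ij}+w_{ji}=b_i+b_j-d_{ij},\qquad\sum_{j\in N}w_{ij}\le K .$$

Define

$$x_i^S=b_i+\frac1{|S|}\Big(K-\sum_{j\in S}w_{ij}\Big). \tag{5}$$

The expression in parentheses is non negative and does not increase when $S$ grows. So $x_i^S$ does not increase either. Moreover, $\sum_{i,j\in S}w_{ij}$ is the quantity (4), whence

$$\sum_{i\in S}x_i^S=b(S)+K-(b(S)-L(S))=c(S).$$

Thus (5) is a PMAS. The last assertion follows from (1). □

Rule (5) corrects the equal division of the fixed cost. User $i$ pays a fee $b_i$ and the fraction $1/|S|$ of a personal balance. This balance starts at $K$, and each member $j$ of the coalition reduces it by $w_{ij}$.

**Example 3.1.** *Take users at $-1,0,1$ and $K=L(N)=2$. We may choose $b=(2,0,2)$, $w_{11}=w_{33}=2$, $w_{21}=w_{23}=1$, and all other $w_{ij}$ zero. The outer users always pay $2$. The middle user pays $2$, $1/2$ or $0$, according as he has no partner, one or two.*

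For rational data, $b$ and $w$ can be found in polynomial time. Both $L$ and $d_{ij}$ are sums over coordinates, and Lemma 3.1 does not require distinct points, so it is enough to find $b$ for $m=1$. In that case, for $b\ge0$,

$$\max_S\,(b(S)-L(S))=\max_{z\in\mathbb R}\sum_i\max\{0,\ b_i-(z-a_i)^2\}.$$

The set of positive terms changes at most $2n$ times as $z$ runs along the line. Hence the constraints b) can be separated in polynomial time, and the ellipsoid method applies (Grötschel, Lovász and Schrijver (1981)). One maximum flow computation then gives $w$.

## 4 Minimax location games

Now $L(S)$ is the squared radius of the smallest ball containing $S$. We say that $N$ is *normalized* if its smallest ball is the unit ball centred at the origin. We begin with an elementary fact, which shows that the difficulties found below do not come from empty cores.

**Proposition 4.1.** *If $K\ge L(N)$, every subgame of a minimax game has a non empty core.*

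*Proof.* Subgames inherit the hypothesis, so we consider only $N$, which we normalize. By the optimality condition for the smallest ball, $\sum_i\lambda_ia_i=0$ for some probability vector $\lambda$ supported on users with $\|a_i\|=1$. Charge $\lambda_i(K+1)$ to user $i$, and put $t=\lambda(S)$.

If $t\le1/2$, then $t(K+1)\le K\le c(S)$. Otherwise, $g=t^{-1}\sum_{i\in S}\lambda_ia_i$ satisfies $\|g\|\le(1-t)/t\le1$, and

$$L(S)\ge\min_z\sum_{i\in S}\frac{\lambda_i}t\|z-a_i\|^2=1-\|g\|^2\ge1-2(1-t).$$

Hence $c(S)\ge K+1-2(1-t)\ge t(K+1)$. □

On the line, minimax games behave like Weber games.

**Proposition 4.2.** *For all $n\ge2$, $\kappa_M(n,1)=1$.*

*Proof.* Let $N$ be normalized and $K\ge1$. For $u,v\in[-1,1]$ put

$$p(u,v)=\frac K2+\frac{(u+v)^2+(u+1)^2-(v+1)^2}8 .$$

Then $p\ge0$ and $\partial p/\partial v=(u-1)/4\le0$. Given $S$, let $u=\max S$ and $v=-\min S$. Charge $p(u,v)$ to its rightmost member, $p(v,u)$ to its leftmost member, and nothing to the others. A single user pays both amounts. The total is $K+(u+v)^2/4=c(S)$.

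When $S$ grows, its rightmost member either is released from the first charge, or pays it with the same $u$ and a value of $v$ at least as large. The second charge is symmetric. So this is a PMAS, and (1) completes the proof. □

In higher dimensions we obtain an upper bound from a proportional rule whose coefficients depend on the coalition.

**Lemma 4.1.** *Let $E_1,\dots,E_n$ be sets of finite positive measure for a measure $\mu$, and put $\rho(S)=\mu(\bigcup_{i\in S}E_i)$. Suppose that*

$$L(S\cup\{j\})-L(S)\le\rho(S\cup\{j\})-\rho(S)$$

*for every coalition $S$ and every $j\notin S$. Then $K^*(N)\le\rho(N)$.*

*Proof.* For $i\in S$ let

$$\alpha_i^S=\int_{E_i}\frac{d\mu(e)}{|\{j\in S:e\in E_j\}|}.$$

These numbers are positive, add up to $\rho(S)$, and do not increase with $S$. If $K\ge\rho(N)$, then $c(S)/\rho(S)\ge1$. A new user adds no more to the numerator of this ratio than to its denominator, so the ratio does not increase with $S$. Hence $x_i^S=\alpha_i^S\,c(S)/\rho(S)$ is a PMAS. □

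**Theorem 4.1.** *For every $m\ge2$ there is a constant $C_m$ such that $\kappa_M(n,m)\le C_m\,n^{(m-1)/(m+1)}$ for all $n\ge2$.*

*Proof.* Normalize $N$, and let $B_i$ be the unit ball centred at $a_i$. Suppose that the smallest ball containing $S$ has centre $z$ and radius $r$, and that adding $j$ increases the radius by $\delta>0$. Then $\delta\le1$, $L$ increases by at most $2\delta$, and $\|a_j-z\|\ge r+\delta$.

Let $u=(a_j-z)/\|a_j-z\|$. The balls $B_i$, $i\in S$, lie in the half-space $\langle x-a_j,u\rangle\le1-\delta$, so they leave uncovered a cap of $B_j$ of height $\delta$. This cap contains a cone of height $\delta$ and base radius $\sqrt\delta$. Its measure is therefore at least $\delta^{(m+1)/2}$ for a multiple $\nu$ of Lebesgue measure that depends only on $m$.

Put $\varepsilon=n^{-2/(m+1)}$. Give $\mathbb R^m$ the measure $2\varepsilon^{-(m-1)/2}\nu$, and let $E_i$ consist of $B_i$ and a private atom of mass $2\varepsilon$. Adding $j$ to $S$ increases $\rho$ by at least

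$$2\varepsilon+2\delta(\delta/\varepsilon)^{(m-1)/2}\ge2\delta .$$

Thus Lemma 4.1 applies. All the $B_i$ lie in the ball $B$ of radius $2$ about the origin, so

$$\rho(N)\le2n\varepsilon+2\varepsilon^{-(m-1)/2}\nu(B)=(2+2\nu(B))\,n^{(m-1)/(m+1)}.\qquad\square$$

Our next aim is to show that a positive power of $n$ is unavoidable, even in the plane. We use a necessary condition of the kind that appears in the dual description of games with a PMAS by Norde and Reijnierse (2002).

**Lemma 4.2.** *Let $N=\{p_1,\dots,p_k,q_1,\dots,q_k\}$ consist of $2k$ users. Put $S_t=\{p_1,\dots,p_t,q_{t+1},\dots,q_k\}$ for $0\le t\le k$, and $T_t=S_{t-1}\cup S_t$ for $1\le t\le k$. Then*

$$K^*(N)\ge\sum_{t=1}^kL(T_t)-\sum_{t=0}^kL(S_t).$$

*Proof.* Given a PMAS, let $\pi_t$ and $\chi_t$ be the totals paid in $S_t$ by the $p$'s and the $q$'s. The $p$'s of $T_t$ are those of $S_t$, and its $q$'s are those of $S_{t-1}$. Hence $c(T_t)\le\pi_t+\chi_{t-1}$. Since $\pi_0=\chi_k=0$, summing gives $\sum_{t=1}^kc(T_t)\le\sum_{t=0}^kc(S_t)$, which is the claim. □

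We need many small gains $L(T_t)-L(S_t)$, with a large sum, inside a bounded region. They will come from a sequence of points, each carrying a line that separates the earlier points from the later ones.

A *flag* $\xi=(y,z,v)\in\mathbb R^3$ represents the point $(y,z)$ together with the line of slope $v$ through it. The height of the point of $\xi'$ above the line of $\xi$ is

$$h(\xi,\xi')=z'-z-v(y'-y).$$

The self-affine substitution used below follows two earlier ideas. Antonelli and Young (2024) construct vertical curves of Hausdorff dimension greater than two in the Heisenberg group. Logunov and Zakharov (2025) use the same rescaling maps to construct many flags with all the values $|h|$ large. Here we need control of the signs of $h$, together with a quadratic margin, and we give a direct construction.

**Lemma 4.3.** *For every integer $\ell\ge0$ there are $k=160^\ell$ flags $\xi_t=(y_t,z_t,v_t)$, $1\le t\le k$, with $|y_t|,|v_t|\le1$, such that for $s\ne t$ the numbers $H_{st}=\operatorname{sgn}(t-s)\,h(\xi_s,\xi_t)$ satisfy*

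$$\max\left\{\frac{100^{-\ell}}{20},\ \frac{(y_t-y_s)^2}{8000}\right\}\le H_{st}\le4.05. \tag{6}$$

*Proof.* For $\ell=0$ take the flag $(0,0,0)$. Suppose that the sequence for $\ell$ is given. Consider the $160$ flags

$$\Xi=(Y,Z,V)=\big(\lambda-9,\ \sigma(11.05+10\lambda),\ -9\sigma\big),$$

where $\sigma\in\{-1,1\}$ and $\lambda\in\{18j/79:\ j=0,\dots,79\}$. For each $\Xi$, make a copy of the given sequence by means of the map

$$\xi\mapsto\Xi*\xi=(Y+y,\ Z+z+Vy,\ V+v).$$

List the copies by increasing $Z$, keeping the order within each copy. Direct expansion gives

$$h(\Xi*\xi,\Xi'*\xi')=h(\Xi,\Xi')+h(\xi,\xi')+(V'-V)y'-v(Y'-Y). \tag{7}$$

In particular, $h$ is unchanged within a copy.

For different copies, with parameters $(\sigma,\lambda)$ and $(\sigma',\lambda')$, let $H$ be the quantity (7) multiplied by $\operatorname{sgn}(Z'-Z)$. We claim that $0.05\le H\le405$.

If $\sigma'=\sigma$, the first term of (7) contributes $19|\lambda'-\lambda|$ to $H$. The other terms have total absolute value at most $4.05+|\lambda'-\lambda|$. Hence

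$$0.05<\frac{18\cdot18}{79}-4.05\le H\le20\cdot18+4.05<405 .$$

If $\sigma'=-\sigma$, the first term contributes $22.1+19\lambda+\lambda'$. The other terms have total absolute value at most $22.05+|\lambda'-\lambda|$. Hence

$$0.05\le H\le44.15+18\lambda+2\max\{\lambda,\lambda'\}\le404.15 .$$

This proves the claim.

Now apply $(y,z,v)\mapsto(y/10,\,z/100,\,v/10)$ to all the new flags. This restores $|y|,|v|\le1$, and divides both $h$ and squared differences of abscissae by $100$. For two flags in the same copy, (6) with $\ell+1$ follows from the induction hypothesis. For two flags in different copies we have $1/2000\le H_{st}\le4.05$. This gives (6) with $\ell+1$ as well, because $(y_t-y_s)^2\le4$. □

**Theorem 4.2.** *There is an absolute constant $\gamma>0$ such that $\kappa_M(n,m)\ge\gamma\,n^{1/11}$ for all $n\ge2$ and $m\ge2$.*

*Proof.* Embedding the users in a larger space does not change the game, so we may take $m=2$. Adding a user inside the smallest ball containing $N$ preserves $L(N)$ and cannot lower $K^*$. Thus $\kappa_M$ is non decreasing in $n$.

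Let $\ell$ be the largest integer with $2\cdot160^\ell\le n$, and take the $k=160^\ell$ flags of Lemma 4.3. Put $\varepsilon=100^{-\ell}$, $R=25000$ and

$$P_t=(y_t,z_t),\qquad u_t=\frac{(-v_t,1)}{\sqrt{1+v_t^2}},\qquad p_t=P_t+Ru_t,\qquad q_t=P_t-Ru_t .$$

For $s\ne t$ we have $\operatorname{sgn}(t-s)\langle u_s,P_t-P_s\rangle\ge H_{st}/2$. Also, by (6),

$$\|P_t-P_s\|^2\le3(y_t-y_s)^2+2H_{st}^2\le24009\,H_{st}<312^2. \tag{8}$$

Since $(R-24009)H_{st}\ge2\varepsilon$, expanding the squares yields

$$\|p_s-P_t\|^2\le R^2-2\varepsilon\quad(s<t),\qquad\|q_s-P_t\|^2\le R^2-2\varepsilon\quad(s>t). \tag{9}$$

On the other hand, $\|p_t-P_t\|=\|q_t-P_t\|=R$. So the $p$'s are pairwise different, and so are the $q$'s. By (8), the second coordinate of $p_s-q_t$ is at least $\sqrt2R-312>0$. Hence these points form a set $N$ of $2k$ users, and $L(N)\le(R+312)^2\le4R^2$.

Consider the coalitions of Lemma 4.2. As $T_t$ contains $p_t$ and $q_t$, we have $L(T_t)\ge R^2$. The centres $P_1$ and $P_k$ show that $L(S_0)$ and $L(S_k)$ are at most $R^2$.

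Now let $1\le t<k$. By (9), the squared distances from any member of $S_t$ to $P_t$ and $P_{t+1}$ are both at most $R^2$, and one of them is at most $R^2-2\varepsilon$. Taking the midpoint of $P_t$ and $P_{t+1}$ as centre, convexity gives $L(S_t)\le R^2-\varepsilon$. Therefore, by Lemma 4.2,

$$4R^2\kappa_M(n,2)\ge K^*(N)\ge(k-1)\varepsilon-R^2\ge1.6^\ell-1-R^2 .$$

Using $\kappa_M\ge1$ and $1.6^{11}>160$, we conclude that

$$(5R^2+1)\,\kappa_M(n,2)\ge1.6^\ell\ge(n/320)^{1/11}.\qquad\square$$

Together with Proposition 4.1, this separates core stability from population monotonicity.

**Corollary 4.1.** *For every $C\ge1$ there is a minimax game in the plane with $K=C\,L(N)$ that has no PMAS, although all its subgames have a non empty core.*

From dimension four on, a simpler configuration gives a larger exponent.

**Theorem 4.3.** *For all $n\ge2$ and $m\ge4$, $\kappa_M(n,m)\ge\frac1{80}\,n^{(m-3)/(m-1)}$.*

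*Proof.* Let $k=\lfloor n/2\rfloor$, $\theta=k^{-1/(m-1)}$ and $\tau=\theta^2/8$. In the unit ball of $\mathbb R^{m-1}$, take a maximal set of points at mutual distances at least $\theta$. The balls of radius $\theta$ about them cover the unit ball, so there are at least $k$ of them. Lifting $k$ of them to a hemisphere gives unit vectors $p_1,\dots,p_k\in\mathbb R^m$ with $\langle p_i,p_j\rangle\le1-\theta^2/2$ for $i\ne j$.

Let $A=\{p_1,\dots,p_k\}$ and $N=A\cup\{-3p_1,\dots,-3p_k\}$. Then $L(A)\le1$ and $L(N)\le9$. Fix $i$ and put $T=A\cup\{-3p_i\}$, so that $L(T)\ge4$. The point $z=-(1+\tau)p_i$ is at distance $2-\tau$ from $-3p_i$, and for $j\ne i$

$$\|z-p_j\|^2\le(2+\tau)^2-(1+\tau)\theta^2\le(2-\tau)^2 .$$

Hence $L(T\setminus\{p_i\})\le(2-\tau)^2\le4-3\tau$. In any PMAS, $x^T$ is a core allocation of the subgame on $T$, so

$$x^A_{p_i}\ge x^T_{p_i}\ge c(T)-c(T\setminus\{p_i\})\ge3\tau .$$

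Summing over $i$ gives $K^*(N)+1\ge3k\tau$. Since $\kappa_M$ is at least $1$ and non decreasing in $n$,

$$10\,\kappa_M(n,m)\ge K^*(N)+1\ge\tfrac38\,k^{(m-3)/(m-1)} .$$

The result follows from $k\ge n/3$. □

In particular, $\kappa_M(n,m)\ge n/320$ when $m\ge\max\{4,\,1+\log_2n\}$. In that range, the bound $(n-1)L(N)$ obtained from equal division is of the right order.

The choice of norm matters in these lower bounds. Suppose instead that $L(S)$ is the squared radius of $S$ for a polyhedral norm $\max_{1\le f\le F}\varphi_f(x)$, where the $\varphi_f$ are linear, and normalize $N$ in this norm. Adding $j$ to $S$ increases the radius by at most

$$\sum_{f=1}^F\max\Big\{0,\ \varphi_f(a_j)-\max_{i\in S}\varphi_f(a_i)\Big\},$$

and increases $L$ by at most twice this amount. Apply Lemma 4.1, with $E_i$ the disjoint union of the intervals $[-2,\varphi_f(a_i)]$ and $\mu$ twice the length. It follows that $K\ge6F\,L(N)$ guarantees a PMAS, whatever the number of users.

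For the Euclidean norm, we have shown that $\kappa_M(n,m)$ is bounded in $n$ exactly when $m=1$. We have not determined its exact order of growth for any fixed $m\ge2$. In the plane it lies between $n^{1/11}$ and $n^{1/3}$, and the constant in our lower bound is very small, so that bound is of asymptotic significance only.
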